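# Learning One Low-Rank Model from a Mixture of Arbitrarily Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately one low-rank matrix can be reconstructed from noisy, unlabeled Gaussian measurements when the remaining measurements come from arbitrarily many other matrices, all at distance at least $\Delta$ from it. The truncated gradient method of Chen, Ma, Poor and Chen refines one component at a time, and its guarantee stops at an error floor. We show that the floor can be removed without fitting the other components, but that the parametric rate is impossible. With $N$ samples, $d$ degrees of freedom and noise level $\sigma$, the minimax error is, up to logarithmic factors,

$$\sigma\Big[N^{-\theta}+d^{2\theta-\frac12}N^{-\theta}+(d/N)^{\frac14+\frac\theta2}\Big],\qquad \theta=\frac1\pi\arccos\frac{\sigma^2}{\sigma^2+\Delta^2}.$$

A polynomial-time algorithm attains this rate unless the target has very small singular values. For arbitrary targets it attains $\sigma(d/N)^\theta$, and a low-degree lower bound suggests that efficient algorithms cannot do better.

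## 1 Introduction

Suppose that we observe

$$y_i=\langle A_i,M_i\rangle+\sigma\zeta_i,\qquad 1\le i\le N.\tag{1}$$

The design matrices $A_i\in\mathbb R^{n\times n}$ have standard Gaussian entries, $\zeta_i\sim\mathcal N(0,1)$, and the hidden matrices $M_i$ are drawn from an unknown law $\mu$, all independently. When $\mu$ has $K$ low-rank atoms, this is the mixed matrix sensing problem of [CMPC20], with random labels.

The last stage of the algorithm in [CMPC20] improves a rough estimate of one component $M^\star$ without consulting any estimate of the others. Its error bound contains a term $K\sigma^2/\Delta$, where $\Delta$ is the distance from $M^\star$ to the nearest other component. This term does not decrease with $N$. The authors suggest investigating expectation-maximization, which fits all components jointly. We ask a different question:

> *Is an error floor the price of ignoring the other components? If nothing is known about them except their distance from $M^\star$, what is the best possible error?*

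Joint fitting is unavailable in at least two natural situations.

- *Long-tailed tasks.* A frequent task is mixed with many rare ones, each perhaps observed only once.
- *Structured outliers.* Some measurements are valid, but are taken of the wrong objects.

### 1.1 Main contributions

Let $M^\star$ have rank at most $r$, and write

$$d=nr,\qquad\theta=\frac1\pi\arccos\frac{\sigma^2}{\sigma^2+\Delta^2},\qquad R=N^{-\theta}+d^{2\theta-\frac12}N^{-\theta}+(d/N)^{\frac14+\frac\theta2}.$$

As in the refinement stage of [CMPC20], a pilot estimate specifies which component is wanted. A majority component of bounded norm needs no pilot.

- *No error floor.* Two Newton steps reach error $\sigma(d/N)^\theta$, up to a logarithm. The number, ranks, weights and norms of the other components are arbitrary.
- *The minimax rate.* A second stage improves the error to $\sigma R$, and no estimator does better, up to logarithms. This stage runs in polynomial time if the nonzero singular values of $M^\star$ are somewhat larger than $\sigma(d/N)^\theta$.
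- *A computational barrier.* Without that condition the minimax rate is still $\sigma R$, but improving on $\sigma(d/N)^\theta$ would solve a testing problem on which low-degree statistics fail.

### 1.2 Notation

We rescale so that $\sigma=1$, and set

$$\ell=\log(N/d),\qquad\delta=\sqrt{d/N},\qquad\Psi(b,m)=b^{1-2\theta}(m/N)^\theta.$$

Then

$$R=\Psi(1,1)+\Psi(d^{-1/2},d)+\Psi(\sqrt\delta,d),\qquad \delta\le R\le3(d/N)^\theta.\tag{2}$$

Matrices are treated as Euclidean vectors, and $A\otimes A$ is the operator $Z\mapsto\langle A,Z\rangle A$. A unit matrix has Frobenius norm one. We write $\mathcal P_r$ for best rank-$r$ approximation, $P_{\mathcal U}$ for projection onto a subspace $\mathcal U$, and $\phi_v$ for the $\mathcal N(0,v)$ density. The smallest nonzero singular value of $M^\star$ is $\sigma_{\min}$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on the parameters $p,\Delta,\eta_0,\gamma$ of Section 3, but not on $n,r,N$ or $\mu$. "With high probability" means that the failure probability is below any prescribed constant, on which the other constants may depend.

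## 2 Algorithm

### 2.1 Stage 1: two Newton steps with an oscillating score

**Key observation.** Fix a center $X$. A sample from component $M$ has residual $x=y-\langle A,X\rangle$ with variance $v_M=1+\|M-X\|_{\rm F}^2$. For a smooth score $\psi$, Stein's identity gives

$$\mathbb E[\psi(x)A\mid M]=\mathbb E[\psi'(x)\mid M]\,(M-X).$$

Each component therefore pulls on $X$ with a weight that depends only on its distance from $X$. Truncation leaves distant components a fixed positive weight. An oscillating score can make their relative weight as small as desired, at a cost in variance.

**Procedure.** Let $\mathsf K_{iL}(u)=\int_0^\infty e^{-u\cosh t}\cos(Lt)\,dt$ be the Bessel function of imaginary order, and define

$$\psi_L(x)=\frac{\sinh\pi L}{\pi}\int_0^\infty\sin(sx)\,\mathsf K_{iL}(s^2/2)\,ds.$$

Given a center $X$, a radius $\eta$ and a batch $I$ of samples, put $h=1+(\Delta-\eta)^2$ and $x_i=y_i-\langle A_i,X\rangle$. Compute

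$$G_L=\frac{\sqrt h}{|I|}\sum_{i\in I}\psi_L(x_i/\sqrt h)A_i,\qquad g_L=\frac1{|I|}\sum_{i\in I}\psi_L'(x_i/\sqrt h).\tag{3}$$

The update is

$$X^+=\mathcal P_r(X+G_L/g_L),\qquad L=\ell/\pi.\tag{4}$$

### 2.2 Stage 2: multiscale correction

**Rationale.** The bias of (4) in direction $Z$ turns out to be controlled by $\|Z\|_\Sigma=\langle Z,\Sigma Z\rangle^{1/2}$, where

$$\Sigma=\mathbb E_\mu\big[(1+v_M)^{-3/2}(M-X)\otimes(M-X)\big].$$

Since $\operatorname{tr}\Sigma\le1$, only a few directions can be strongly biased. We use large $L$ in those directions and smaller $L$ elsewhere.

**Procedure.** Let $J=\lfloor\log_2\min\{d,1/\delta\}\rfloor$. With $L_0$ the constant of Lemma 2, set

$$b_j=2^{-j/2},\qquad L_j=\max\Big\{L_0,\ \frac{\log(b_j/R)}{\pi\theta}\Big\},\qquad0\le j\le J.$$

From one batch compute

$$\widehat\Sigma=\frac1{|I|}\sum_{i\in I}e^{-x_i^2/2}(\mathrm{Id}-A_i\otimes A_i).\tag{5}$$

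Let $U_X,V_X$ contain the top $r$ singular vectors of $X$. The tangent space $\mathcal T=\{U_XB+B'V_X^\top\}$ has dimension between $d$ and $2d$. Order the eigenvectors of the compression of $\widehat\Sigma$ to $\mathcal T$ by decreasing eigenvalue. For $j<J$, let $P_j$ project onto those with index in $[2^j,2^{j+1})$, and let $P_J$ project onto the rest. Using a second batch and radius $1/\ell$ in (3), update

$$X^+=\mathcal P_r\Big(X+\sum_{j=0}^JP_jG_{L_j}/g_{L_j}\Big).\tag{6}$$

### 2.3 A variant for weak singular values

If $\sigma_{\min}$ is very small, the tangent space is unreliable. The following exponential-time variant avoids it.

Let $\mathcal Z$ consist of $0$ and a $\frac12$-net of the unit matrices of rank at most $2r$. One can take $\log|\mathcal Z|\lesssim d$ [CP11, Lemma 3.1]. For $1\le j\le J$, choose a maximal set $\mathcal Z_j\subseteq\mathcal Z$ whose distinct elements satisfy

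$$\langle Z-Z',\widehat\Sigma(Z-Z')\rangle>(C_1+1)b_j^2,$$

where $C_1$ is the constant of Lemma 2(c) for $\mathcal Z-\mathcal Z$. For each $Z\in\mathcal Z$, maximality gives a point $Z^{(j)}\in\mathcal Z_j$ for which this inequality fails. Put $Z^{(0)}=0$ and $Z^{(J+1)}=Z$. On the second batch, compute

$$\widehat f(Z)=\sum_{j=0}^J\langle G_{L_j},Z^{(j+1)}-Z^{(j)}\rangle/g_{L_j}.$$

Return a minimizer of $\max_{Z\in\mathcal Z}|\widehat f(Z)-\langle M-X,Z\rangle|$ subject to $\operatorname{rank}M\le r$ and $\|M-X\|_{\rm F}\le1$.

### 2.4 The full algorithm

Start from a pilot $X_0$ within distance $\eta_0$ of $M^\star$. Apply (4) with radius $\eta_0$, and again with radius $1/\ell$. Then either apply (6) a constant number of times or apply the variant once. Every step uses fresh batches of size $\asymp N$.

Apart from the variant, the algorithm needs only polynomial-time linear algebra and $O(N\ell)$ evaluations of the scalar functions $\psi_L,\psi_L'$, which we count as single operations.

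## 3 Main results

### 3.1 Models and assumptions

Fix known parameters $p\in(0,1)$, $\Delta>0$ and $0<\eta_0<\Delta/2$. The noise level and $r$ are also known.

**Assumption 1.**

1. $\operatorname{rank}M^\star\le r$ and $\mu(\{M^\star\})\ge p$.
2. $\|M-M^\star\|_{\rm F}\ge\Delta$ for $\mu$-almost every $M\ne M^\star$.
3. A pilot $X_0$, independent of the samples, satisfies $\|X_0-M^\star\|_{\rm F}\le\eta_0$.

The radius $\Delta/2$ cannot be enlarged when $p\le1/2$, since the pilot could then lie midway between two valid targets. When $p>1/2$ and $\|M^\star\|_{\rm F}$ is bounded, Appendix C computes a pilot from $O(d)$ samples.

### 3.2 Theoretical guarantees

**Recovery without an error floor.**

**Theorem 1.** *Fix $\gamma\in(0,\theta)$. Under Assumption 1, if $N\ge Cd$ for a sufficiently large constant $C$, each of the following holds with probability at least $0.99$.*

*(a) Stage 1 has Frobenius error $\lesssim\ell(d/N)^\theta$.*

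*(b) If $\sigma_{\min}\ge(d/N)^{\theta-\gamma}$, then $\lceil1/\gamma\rceil$ further updates (6) give error $\lesssim\ell^2R$.*

*(c) With no condition on $\sigma_{\min}$, the variant of Section 2.3 gives error $\lesssim\ell^2R$.*

Unlike [CMPC20, Theorem 5], these bounds tend to zero as $N/d\to\infty$. They require no incoherence or balance, and hold at every fixed signal-to-noise ratio.

**Minimax optimality.**

**Theorem 2.** *Let $Cd\le N\le\exp(n^{1/5})$, and fix any $X_0$ of rank at most $r$. For every estimator $\widehat M$ there is a finite mixture of matrices of rank at most $r$, satisfying Assumption 1 and $\|M^\star-X_0\|_{\rm F}\le R$, such that*

$$\mathbb P\big(\|\widehat M-M^\star\|_{\rm F}\ge c\,\ell^{-4}R\big)\ge1/3.$$

Since $X_0$ is arbitrary, the lower bound also applies to well-conditioned targets. Three consequences deserve mention.

- When $\Delta=\sigma$ we have $\theta=1/3$. The rate is $(d/N)^{5/12}$ for $N\le d^3$, and $d^{1/6}N^{-1/3}$ afterwards.
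- When $\Delta^2\le(\sqrt2-1)\sigma^2$ and $N\ge d^{(1+2\theta)/(1-2\theta)}$, the rate is $N^{-\theta}$, with no dependence on the dimension.
- The parametric rate $\sqrt{d/N}$ is approached as $\Delta/\sigma\to\infty$, but fails at every finite ratio.

**A computational barrier.** A statistic has *sample degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ samples.

**Theorem 3.** *Let $r=1$, $X_0=0$ and $Cn\le N\le n^2$. There are a prior on instances satisfying Assumption 1, inducing a law $\mathbb P_1$ on $2N$ samples, and a law $\mathbb P_0$, with the following properties.*

*(a) Suppose that an estimator using $N$ samples has error at most $c\,\ell^{-4}(n/N)^\theta$ with probability $0.99$ on each instance. With $O(Nn^2)$ further operations, it yields a test between $\mathbb P_0$ and $\mathbb P_1$ whose two error probabilities are at most $0.02$.*

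*(b) Every $T\in L^2(\mathbb P_0)$ of sample degree at most $n^2/N$ satisfies*

$$|\mathbb E_1T-\mathbb E_0T|\lesssim\ell^{-1}\sqrt{\operatorname{Var}_0T}.$$

In this range, $R$ is smaller than $(n/N)^\theta$ by a power of $N/n$. Theorem 3 is therefore evidence of a gap between the statistical and computational exponents. It is not a hardness proof for all polynomial-time algorithms.

## 4 Prior work

**Mixed regression and mixed matrix sensing.** The closest work is [CMPC20]. Trimming for mixed regression is studied in [SS19]. Minimax rates for two components appear in [CYC14], and [KC20] analyzes expectation-maximization when all $K$ components are initialized. Recently, [CQW26] learned the joint law of an arbitrary $K$-component mixture in polynomial time; it also uses the Gaussian-weighted moment in (5). The sample requirements of [KC20, CQW26] grow with $K$. Our bounds are uniform in $K$, which may exceed $N$.

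**Contamination models.** Regression with clean covariates and arbitrarily contaminated responses is treated in [DGKPX26], and mean-shift contamination in [KG24, DIKL26]. Isolated components of infinite Gaussian *location* mixtures are studied in [LLR26], with near-polynomial rates. We know of no earlier minimax rate for a separated regression component among arbitrarily many.

**Analytic continuation.** Brown and Grabovsky [BG24] proved that completely monotone functions extrapolate from $[0,1]$ to $x_0>1$ with exponent $\frac2\pi\arcsin(1/x_0)$. At $x_0=1+\Delta^2/\sigma^2$ this equals $1-2\theta$, so the underlying scalar exponent is theirs. Complex-analytic methods for functionals of mixtures are developed in [PW19], and our lower bound uses a Carleman-type integral formula. The new contributions are the connection to mixed sensing, the dependence on dimension, and the matching estimators and hard mixtures.

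**Other tools.** The update (4) is a one-step M-estimator [Bic75]. Estimating the links of a chain separately also appears in [BM25]. Our low-degree calculation follows the samplewise framework of [BBHLS21]. See [AV23, LX22] for other computational gaps in structured mixtures.

## 5 Analysis

We state one result for each stage and one for the lower bounds. They are proved in Appendix A, using the technical lemmas of Appendix B. Throughout, $N/d$ is sufficiently large.

**Stage 1.** Define

$$\alpha(\eta)=\arccos\frac{1+\eta^2}{1+(\Delta-\eta)^2}.$$

This function is smooth, positive and decreasing on $[0,\eta_0]$, and $\alpha(0)=\pi\theta$. Hence

$$e^{L\alpha(1/\ell)}\asymp e^{\pi\theta L}\qquad\text{whenever }L\lesssim\ell.\tag{7}$$

**Proposition 1.** *If $\|X-M^\star\|_{\rm F}\le\eta\le\eta_0$, then with high probability (4) with radius $\eta$ has error $\lesssim\ell(d/N)^{\alpha(\eta)/\pi}$.*

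**Stage 2.**

**Proposition 2.** *Let $\operatorname{rank}X\le r$ and $\varepsilon=\|X-M^\star\|_{\rm F}\le1/\ell$. With high probability, (6) has error at most $C\ell^2R+2\varepsilon^2/\sigma_{\min}$, and the variant has error at most $C\ell^2R$.*

**Hard mixtures.** Take $m\ge1$ and $(m/N)^{1/4}\le b_0'\le1$, with $\Lambda=\log(N/m)$ sufficiently large. Set

$$b=b_0'/\Lambda^2,\qquad L=\pi^{-1}\log\big(b_0'^2\Lambda^2N/m\big)\in[\Lambda/2\pi,\Lambda].$$

Let $t$ have density $\frac12e^{-|t|}$, and put

$$\bar h=1+\Delta^2(1+1/L),\qquad\xi=\bar h\cosh t-1.$$

Let $\mathcal U$ be a space of matrices of dimension $k\ge\Lambda^4$. Let $S=S_0+S_1$, where $S_0=P_{\mathcal U}/k$ and $S_1\succeq0$ vanishes on $\mathcal U$ and has trace at most $\Lambda^{-4}$. With $q=\langle A,SA\rangle$, define a reference density of $y$ given $A$ by

$$f_S(A,y)=p\,\phi_1(y)+(1-p)\,\mathbb E_t\,\phi_{1+q\xi}(y).$$

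We compare densities in the norms

$$|g|_{\sf w}^2=\int|g(y)|^2(1+|y|)^3dy,\qquad\|g\|_{\sf w}=\big(\mathbb E_A|g(A,\cdot)|_{\sf w}^4\big)^{1/4}.$$

**Proposition 3.** *There is $\epsilon\asymp\Lambda^{-3-2\theta}\Psi(b_0',m)$ with the following property. For every unit $V$ with $S_1V=b^2V$, there is a law $\mu_V$ on the range of $S$ with mass $p$ at $\epsilon V$ and all other mass at distance at least $\Delta$ from $\epsilon V$. The resulting density $F_V$ of $y$ given $A$ satisfies*

$$\|F_V-f_S\|_{\sf w}\lesssim\Lambda^{-1}\sqrt{m/N}.$$

**Putting pieces together: proof of Theorem 1.** By Proposition 1, the first step has error at most $1/\ell$. The second step and (7) give (a). Proposition 2 then gives (c).

For (b), put $\bar\varepsilon=\ell^3(d/N)^\theta\le1/\ell$. If $\varepsilon\le\bar\varepsilon$, then $2\varepsilon/\sigma_{\min}\le\delta^\gamma\le\frac12$. The next error is thus at most $C\ell^2R+\delta^\gamma\varepsilon$, which is at most $\bar\varepsilon$ by (2). After $\lceil1/\gamma\rceil$ updates the error is at most $2C\ell^2R+\delta\lesssim\ell^2R$. ∎

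**Proof of Theorem 2.** Choose $(b_0',m)$ to give the largest of the three terms in (2). Then $\Psi(b_0',m)\ge R/3$ and $b_0'\ge(m/N)^{1/4}$. Also $\ell\le\Lambda\lesssim\ell$; for $m=1$, this follows from $N^{-\theta}\ge\delta/3$. Therefore $c\ell^{-4}R\le\epsilon\le R\le\eta_0$.

Fix an $r$-dimensional space containing the columns of $X_0$. The matrices with columns in this space form a $d$-dimensional linear space and all have rank at most $r$. Choose orthogonal subspaces $\mathcal U,\mathcal V$ of it, each of dimension $\lfloor d/2\rfloor$. The hypothesis on $N$ forces $n$ to be large, so $\lfloor d/2\rfloor\ge n^{4/5}\ge\Lambda^4$.

Let $\mathcal C$ be a $\frac12$-separated set of $e^{cd}$ unit matrices in $\mathcal V$, and fix $V_0\in\mathcal C$. Apply Proposition 3 as follows.

| $(b_0',m)$ | Values of $V$ | $S_1$ | Reference density $f$ |
|---|---|---|---|
| $(1,1)$ | $\pm V_0$ | $b^2V\otimes V$ | $f_S$ |
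| $(d^{-1/2},d)$ | $\mathcal C$ | $b^2P_{\mathcal V}$ | $f_S$ |
| $(\sqrt\delta,d)$ | $\mathcal C$ | $b^2V\otimes V$ | $f_{S_0}$ |

In each row, $f$ does not depend on $V$, and $\|F_V-f\|_{\sf w}\lesssim\Lambda^{-1}\sqrt{m/N}$. The last row also uses Lemma 3(c). By Lemma 3(b) and $\mathrm{KL}\le\chi^2$, the divergence of $N$ samples from the reference law is $O(m/\Lambda^2)$.

Apply Pinsker's inequality in the first row and Fano's inequality in the others. For some $V$, the error is at least $\epsilon/4$ with probability at least $0.4$.

Translating all components by $X_0$ transforms the data bijectively and gives Assumption 1. Finally, the law of $(A,y)$ given $M$ is continuous in $M$ in total variation. Rounding the other components to a sufficiently rich finite subset of their support therefore changes the law of the $N$ samples by less than $0.01$. ∎

## 6 Discussion

Ignoring the other components of a mixture costs a power of the sample size, and the signal-to-noise ratio determines that power. Several questions remain. We have not optimized the logarithms, tracked the dependence of the constants on $p$ and $\Delta/\sigma$, or adapted to unknown $\sigma$ and $\Delta$. Our hard mixtures are not mutually incoherent, and their norms are not uniformly bounded; either restriction might improve the rate. Finally, the analysis relies on the Gaussian design.

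## Appendix A Proofs for Section 5 and Theorem 3

Write $D^\star=M^\star-X$. Lemma 2 provides the decomposition

$$G_L/g_L-D^\star=(B_L+\Xi_L)/g_L,$$

where $B_L$ is a deterministic bias and $\Xi_L$ is centered noise.

### A.1 Proof of Proposition 1

For any $Y$, expanding $\|\mathcal P_rY-Y\|_{\rm F}^2\le\|M^\star-Y\|_{\rm F}^2$ gives

$$\|\mathcal P_rY-M^\star\|_{\rm F}\le2\sup\{\langle Y-M^\star,Z\rangle:\operatorname{rank}Z\le2r,\ \|Z\|_{\rm F}\le1\}.\tag{8}$$

Take $L=\ell/\pi$, so that $e^{\pi L/2}=1/\delta$. By Lemma 2(b), $g_L\gtrsim e^{L\alpha(\eta)}$ except with probability $O(\ell^2e^{-2L\alpha(\eta_0)})$, which is small. On this event, (8) bounds the error by

$$2\big(\|B_L\|_{\rm F}+\sqrt{2r}\,\|\Xi_L\|\big)/g_L.$$

Lemma 2(a) gives $\|B_L\|_{\rm F}\lesssim\ell$. Applied to the matrices $uv^\top$, with $u,v$ in a $\frac14$-net of the sphere, it also gives $\mathbb E\|\Xi_L\|\lesssim\ell\delta^{-1}\sqrt{n/N}=\ell/\sqrt r$. Markov's inequality completes the proof. ∎

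### A.2 Proof of Proposition 2

**Step 1: balancing bias and noise.** Let $m_j=2^j$ for $j<J$, and $m_J=d$. For $j<J$,

$$\Psi(b_j,m_j)=2^{j(2\theta-1/2)}N^{-\theta}\le R,$$

because $1\le2^j\le d$. Since $b_J^2\le2\max\{1/d,\delta\}$, we also have $\Psi(b_J,m_J)\lesssim R$. We claim that

$$e^{-\pi\theta L_j}\Big(b_j+e^{\pi L_j/2}\sqrt{m_j/N}\Big)\lesssim R.\tag{9}$$

The first term is at most $R$ by the definition of $L_j$. If $L_j=L_0$, the second is $O(\delta)$. Otherwise it equals $R\,(\Psi(b_j,m_j)/R)^{1/(2\theta)}$. This proves (9).

Since $R\ge\delta$, both $J$ and all $L_j$ are $O(\ell)$. By Lemma 2(b), (7) and (9), we have $g_{L_j}\gtrsim e^{\pi\theta L_j}$ for every $j$, except with probability $O(\ell^3R^2)$.

**Step 2: the tangent-space update.** Apply Lemma 2(c) to a $\frac14$-net of the unit sphere of $\mathcal T$. The compressions of $\widehat\Sigma$ and $\Sigma$ then differ by $O(\delta)$ in operator norm. The $i$-th eigenvalue of the latter is at most $1/i$, and $b_j^2\ge\delta$. By Weyl's inequality, every unit $Z$ in the range of $P_j$ satisfies $\|Z\|_\Sigma\lesssim b_j$.

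This range has dimension at most $2m_j$. Conditionally on the first batch, Lemma 2(a) and a net of its unit sphere give

$$\|P_jB_{L_j}\|_{\rm F}\lesssim\ell b_j,\qquad\mathbb E\|P_j\Xi_{L_j}\|_{\rm F}\lesssim\ell e^{\pi L_j/2}\sqrt{m_j/N}.$$

Multiply by $e^{-\pi\theta L_j}$, sum over $j$, and use (9) and Markov's inequality. With high probability,

$$\Big\|\sum_jP_jG_{L_j}/g_{L_j}-P_{\mathcal T}D^\star\Big\|_{\rm F}\lesssim\ell^2R.$$

For the normal component, let $\Pi_U=I-U_XU_X^\top$ and $\Pi_V=I-V_XV_X^\top$. Since $\Pi_UX=X\Pi_V=0$,

$$P_{\mathcal T^\perp}D^\star=\Pi_UM^\star(M^\star)^\dagger M^\star\Pi_V=\Pi_UD^\star(M^\star)^\dagger D^\star\Pi_V.$$

Its Frobenius norm is at most $\varepsilon^2/\sigma_{\min}$. Now (8) gives the first assertion.

**Step 3: the variant.** Apply Lemma 2(c) to $\mathcal Z-\mathcal Z$. Then $\mathcal Z_j$ is $b_j$-separated in $\|\cdot\|_\Sigma$, and $\|Z-Z^{(j)}\|_\Sigma\lesssim b_j$ for all $Z\in\mathcal Z$.

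The set $\Sigma^{1/2}\mathcal Z$ has Gaussian width at most $\sqrt{\operatorname{tr}\Sigma}\le1$. By Sudakov's inequality, a $u$-separated subset of such a set has log-cardinality $O(u^{-2})$ [Ver18, §7.4]. Thus $\log|\mathcal Z_j|\lesssim2^j$.

The links $Z^{(j+1)}-Z^{(j)}$ therefore take $e^{O(m_j)}$ values. Each has Frobenius norm at most $2$ and $\Sigma$-norm $O(b_j)$. Lemma 2(a), (9) and Markov's inequality give, with high probability,

$$\max_{Z\in\mathcal Z}|\widehat f(Z)-\langle D^\star,Z\rangle|\lesssim\ell^2R.$$

Since $M^\star$ is feasible, the minimizer $\widehat M$ satisfies

$$\|\widehat M-M^\star\|_{\rm F}\le2\max_{Z\in\mathcal Z}\langle\widehat M-M^\star,Z\rangle\lesssim\ell^2R.\qquad∎$$

### A.3 Proof of Proposition 3

We move the target and reweight the other components so that the two changes nearly cancel. For a small constant $c_0$, set

$$\epsilon=c_0be^{-\pi\theta L}/L.$$

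This has the stated order. Write $a=\langle A,V\rangle$.

**Step 1: a contour identity.** Let $\omega_0=\arccos(1/\bar h)=\pi\theta+O(1/L)$ and $\omega_1=\pi/2-1/L$. For large $L$, both $\omega_0$ and $\omega_1-\omega_0$ are bounded away from zero. Define

$$\kappa(\omega)=\frac{e^{-L(\omega-\omega_0)+(\omega-\omega_0)^2}}{\omega-\omega_0},\qquad\nu(t)=-\frac{e^{|t|}}{\pi}\operatorname{Re}\kappa(it).$$

Then

$$|\nu(t)|\lesssim e^{\pi\theta L},\qquad|\kappa(\omega_1+it)|\lesssim e^{\pi\theta L-\pi L/2-t^2}.\tag{10}$$

For fixed $A$ and $y$, put

$$v(\omega)=1+q(\bar h\cos\omega-1),\qquad H(\omega)=\phi_{v(\omega)}(y-\epsilon a)-\phi_{v(\omega)}(y).$$

Note that $v(\omega_0)=1$ for every $q$, while $v(it)=1+q\xi$.

Suppose that $|q-1|\le1/(4L)$. For $\omega=s+it$ with $0\le s\le\omega_1$,

$$\operatorname{Re}v\ge q\sin(1/L)\cosh t-|q-1|\ge\frac{\cosh t}{3L},\qquad|v|\lesssim\cosh t.\tag{11}$$

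So $H$ is bounded and analytic on this strip. Apply the residue theorem to $H\kappa$ and take real parts:

$$\mathcal E:=H(\omega_0)-\mathbb E_t[\nu(t)H(it)]=\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}(H\kappa)(\omega_1+it)\,dt.$$

**Step 2: bounding the remainder.** We have

$$|\phi_v'(y)|\le|y|\,|v|^{-3/2}\exp\Big(-\frac{y^2\operatorname{Re}v}{2|v|^2}\Big).$$

For real $v\ge1$ this gives $|\phi_v'|_{\sf w}\lesssim1$. Under (11), it gives

$$|\phi_v'|_{\sf w}\lesssim(L/\cosh t)^{3/2}(L\cosh t)^{3/2}=L^3.$$

Translation by $x$ increases $|\cdot|_{\sf w}$ by a factor of at most $(1+|x|)^{3/2}$. Hence $|H|_{\sf w}\le\epsilon(1+|a|)^{5/2}|\phi_v'|_{\sf w}$. By (10), when $|q-1|\le1/(4L)$,

$$|\mathcal E|_{\sf w}\lesssim L^2be^{-\pi L/2}(1+|a|)^{5/2}.$$

For arbitrary $q$, the definition of $\mathcal E$ involves only real variances, and gives $|\mathcal E|_{\sf w}\lesssim(1+|a|)^{5/2}$.

Now $q$ is a $\chi_k^2/k$ variable with $k\ge L^4$, plus a variable of subexponential norm $O(L^{-4})$. Thus $\mathbb P(|q-1|>1/(4L))\lesssim e^{-cL^2}$. By Cauchy–Schwarz,

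$$\|\mathcal E\|_{\sf w}\lesssim L^2be^{-\pi L/2}+e^{-cL^2}\lesssim\Lambda^{-1}\sqrt{m/N}.\tag{12}$$

**Step 3: reweighting the other components.** Draw $\Gamma\sim\mathcal N(0,S)$ independently of $t$. Set

$$z=\frac{\langle\Gamma,V\rangle}b,\qquad u=\frac{\epsilon}{b\sqrt\xi},\qquad\tau=\frac p{1-p}\,\nu(t)\big(e^{uz-u^2/2}-1\big).$$

Here $z$ is standard Gaussian, so $\mathbb E[\tau\mid t]=0$. Given $t$, weighting by $e^{uz-u^2/2}$ translates the law of $\sqrt\xi\,\Gamma$ by $\epsilon V$. Consequently,

$$p\,\phi_1(y-\epsilon a)+(1-p)\,\mathbb E_{t,\Gamma}\big[(1-\tau)\,\phi_1(y-\sqrt\xi\langle A,\Gamma\rangle)\big]=f_S+p\,\mathcal E.\tag{13}$$

**Step 4: enforcing positivity and separation.** By (10),

$$|\tau|\le Cc_0L^{-1}(1+|z|)e^{|z|/L}.$$

The event

$$\mathcal G=\{|z|\le L,\ \|P_{\mathcal U}\Gamma\|_{\rm F}^2\ge L/(L+1)\}$$

is independent of $t$ and has probability $1-O(e^{-cL^2})$. For small $c_0$, we have $|\tau|\le\frac12$ on $\mathcal G$.

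Let $Q_V$ be the law of $\sqrt\xi\,\Gamma$ after reweighting $(t,\Gamma)$ proportionally to $\mathbf 1_{\mathcal G}(1-\tau)$. Let $\mu_V$ put mass $p$ at $\epsilon V$ and mass $1-p$ on $Q_V$. Since $V\perp\mathcal U$, on $\mathcal G$ we have

$$\|\sqrt\xi\,\Gamma-\epsilon V\|_{\rm F}^2\ge\xi\,\|P_{\mathcal U}\Gamma\|_{\rm F}^2\ge\Delta^2.$$

It remains to compare $F_V$ with (13). By Cauchy–Schwarz, the normalizing constant is $1+O(e^{-cL^2})$. Moreover,

$$\|\phi_1(y-\langle A,M\rangle)\|_{\sf w}\lesssim(1+\|M\|_{\rm F})^{3/2},\qquad\mathbb E\xi^{3/4}\lesssim1.$$

Minkowski's inequality, followed by Cauchy–Schwarz in $\Gamma$, shows that removing $\mathcal G^c$ and renormalizing changes (13) by $O(e^{-cL^2})$ in $\|\cdot\|_{\sf w}$. Together with (12), this proves the proposition. ∎

### A.4 Proof of Theorem 3

**Step 1: the two laws.** Use Proposition 3 with $(b_0',m)=(1,n)$. Then $\Lambda=\ell$, $b=\ell^{-2}$ and $\epsilon\gtrsim\ell^{-4}(n/N)^\theta$. Let $\mathcal U$ be the matrices supported on the first row, so $k=n\ge\ell^4$. Take $S_1=b^2V\otimes V$ and $V=uv^\top$, where $u\in e_1^\perp$ and $v\in\mathbb R^n$ are independent uniform unit vectors. This defines $\mathbb P_1$.

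Write $A^0=P_{\mathcal U}A$ and $q_0=\|A^0\|_{\rm F}^2/n$. By construction, $F_V(A,y)=F(A^0,a,y)$ for a function $F$ that does not depend on $V$. Under $\mathbb P_0$, draw each $y$ from $\bar F(A^0,y)=\mathbb E_aF(A^0,a,y)$.

We need a lower bound on $\bar F$. With probability at least $\frac12$, the part of $P_{\mathcal U}\Gamma$ orthogonal to $A^0$ has squared norm at least $L/(L+1)$. This event is independent of $z$ and $\langle A^0,\Gamma\rangle$. Restricting to it and to $|z|\le1$, and then pairing $z$ with $-z$, gives

$$F\gtrsim\mathbb E_{t,z}\big[\mathbf 1_{|z|\le1}\phi_{1+q_0\xi}(y-\sqrt\xi\,bza)\big]\gtrsim e^{-a^2/(2q_0)}\,\mathbb E_t\phi_{1+q_0\xi}(y).$$

By Lemma 3(a), $\bar F\gtrsim q_0^{3/2}(1+q_0)^{-2}(1+|y|)^{-3}$. Hence Lemma 3(b) applies to $\bar F$.

**Step 2: the low-degree bound.** Expand in orthonormal Hermite polynomials,

$$F/\bar F=1+\sum_{j\ge1}c_j(A^0,y)\,\mathsf h_j(a),\qquad\beta_j=\mathbb E_0c_j^2.$$

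The density $f_S$ is even in $a$, and $f_{S_0}$ does not depend on $a$. Bessel's inequality, Proposition 3 and Lemma 3 therefore give

$$\beta_1\lesssim\|F-f_S\|_{\sf w}^2\lesssim\frac n{N\ell^2},\qquad\sum_{j\ge1}\beta_j\lesssim\|F-f_{S_0}\|_{\sf w}^2\lesssim\ell^{-2}.$$

For independent draws $V,V'$, put $\rho=\langle V,V'\rangle=\langle u,u'\rangle\langle v,v'\rangle$. Then $\|\rho\|_{L^s}\lesssim s/n$. Under $\mathbb P_0$, the last $n-1$ rows of $A$ are independent of $(A^0,y)$. So the two centered one-sample likelihood ratios have inner product $\sum_j\beta_j\rho^j$.

The projection of $d\mathbb P_1/d\mathbb P_0-1$ onto sample degree at most $n^2/N$ thus has squared norm

$$\sum_{1\le s\le n^2/N}\binom{2N}s\,\mathbb E\Big(\sum_j\beta_j\rho^j\Big)^s\le\sum_{1\le s\le n^2/N}\Big[\frac{CN}{s\ell^2}\Big(\frac sN+\frac{s^2}{n^2}\Big)\Big]^s\lesssim\ell^{-2}.$$

Cauchy–Schwarz proves (b).

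**Step 3: from estimation to testing.** Run the estimator on the first $N$ samples. Set its first row to zero and normalize to obtain $Z$; if the matrix vanishes, take any unit $Z\perp\mathcal U$. If the estimation error is at most $\epsilon/2$, then $\langle Z,V\rangle^2\ge3/4$.

On the other $N$ samples compute $\langle Z,\widehat\Sigma Z\rangle$ with $X=0$. Given $Z$ and $V$, its variance is at most $2/N$. Its mean under $\mathbb P_0$ is zero. Under $\mu_V$, its mean is $\|Z\|_\Sigma^2\gtrsim b^2=\ell^{-4}$. Indeed, $\langle\sqrt\xi\,\Gamma,Z\rangle=\sqrt\xi\,bz\langle V,Z\rangle$, and the event $\{|t|\le1,\ |z|\ge1,\ \|\Gamma\|_{\rm F}\le2\}$ has probability bounded below under the reweighted law. Since $N\ge e^\ell$, thresholding and Chebyshev's inequality prove (a). ∎

## Appendix B Technical lemmas

**Lemma 1.** *For $L\ge1$, we have $\|\psi_L\|_\infty+\|\psi_L'\|_\infty\lesssim Le^{\pi L/2}$. The function $W_L(v)=\mathbb E_{x\sim\mathcal N(0,v)}\psi_L'(x)$ satisfies*

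$$W_L(v)\ge\sinh(L\arccos v)\quad(0<v<1),\qquad|W_L(v)|\le2L/v\quad(v\ge1).$$

*Proof.* In $\mathsf K_{iL}(u)=\frac12\int_{\mathbb R}e^{-u\cosh t+iLt}dt$, shift the contour by $i(\pi/2-1/L)$. This gives

$$|\mathsf K_{iL}(u)|\le e^{1-\pi L/2}\,\mathsf K_0(u\sin(1/L)).$$

Both $\mathsf K_0(u)$ and $\mathsf K_0(u)/\sqrt u$ are integrable, which proves the first claim. Fubini's theorem and the Laplace transform formula [GR07, 6.611.3] give

$$W_L(v)=\frac{\sinh\pi L}\pi\int_0^\infty e^{-vu}\mathsf K_{iL}(u)\,du=\frac{\sinh(L\arccos v)}{\sqrt{1-v^2}}.$$

For $v=\cosh t$, the right side equals $\sin(Lt)/\sinh t$. Finally, $|\sin Lt|\le L\min\{t,1\}\le2L\tanh t$ for $t\ge0$. ∎

**Lemma 2.** *There is a constant $L_0$ such that the following holds for $L\ge L_0$, a fixed center with $\|D^\star\|_{\rm F}\le\eta\le\eta_0$, and a batch of size $\asymp N$. Let $\mathcal H$ be a fixed family of $e^{O(m)}$ matrices of Frobenius norm at most $2$, where $1\le m\le d$.*

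*(a) $G_L-g_LD^\star=B_L+\Xi_L$, where*

$$|\langle B_L,Z\rangle|\lesssim L\|Z\|_\Sigma\ \text{ for all }Z,\qquad\mathbb E\max_{Z\in\mathcal H}|\langle\Xi_L,Z\rangle|\lesssim Le^{\pi L/2}\sqrt{m/N}.$$

*(b) $g_L\gtrsim e^{L\alpha(\eta)}$ except with probability $O(L^2e^{(\pi-2\alpha(\eta))L}/N)$.*

*(c) $\mathbb E\widehat\Sigma=\Sigma$, and with high probability $\max_{Z\in\mathcal H}|\langle Z,(\widehat\Sigma-\Sigma)Z\rangle|\le C_1\delta$.*

*Proof.* (a) Let $B_L$ be the mean of $G_L-g_LD^\star$. By Stein's identity,

$$B_L=\mathbb E_\mu\big[W_L(v_M/h)(M-M^\star)\big].$$

Only $M\ne M^\star$ contributes, and then $v_M\ge h$. Lemma 1 gives

$$|\langle B_L,Z\rangle|\lesssim L\,\mathbb E_\mu\frac{|\langle M-X,Z\rangle|}{v_M}+L|\langle D^\star,Z\rangle|.$$

The first term is $O(L\|Z\|_\Sigma)$ by Cauchy–Schwarz. So is the second, because $\Sigma\succeq p(2+\eta_0^2)^{-3/2}D^\star\otimes D^\star$. By the sup-norm bounds in Lemma 1, $\langle\Xi_L,Z\rangle$ has sub-Gaussian norm $O(Le^{\pi L/2}\|Z\|_{\rm F}/\sqrt N)$. The maximal inequality for sub-Gaussian variables finishes (a).

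(b) Lemma 1 gives $\mathbb Eg_L\ge p\sinh(L\alpha(\eta))-2L\gtrsim e^{L\alpha(\eta)}$ for $L\ge L_0$, and $\operatorname{Var}g_L\lesssim L^2e^{\pi L}/N$. Apply Chebyshev's inequality.

(c) For $f(x)=e^{-x^2/2}$ and $x\sim\mathcal N(0,v)$, we have $\mathbb Ef''(x)=-(1+v)^{-3/2}$. Two applications of Stein's identity give $\mathbb E\widehat\Sigma=\Sigma$. The summands of $\langle Z,\widehat\Sigma Z\rangle$ have bounded subexponential norm, so Bernstein's inequality and a union bound apply. ∎

**Lemma 3.** *In the setting of Proposition 3:*

*(a) For all $q>0$, $\mathbb E_t\phi_{1+q\xi}(y)\gtrsim q(1+q)^{-3/2}(1+|y|)^{-3}$.*

*(b) If $f(A,y)\ge\varrho(A)(1+|y|)^{-3}$ with $\mathbb E\varrho^{-2}\lesssim1$, then $\mathbb E_A\int g^2/f\,dy\lesssim\|g\|_{\sf w}^2$ for every $g$. This applies to $f_S$ and $f_{S_0}$.*

*(c) If $S_1=b^2V\otimes V$, then $\|f_S-f_{S_0}\|_{\sf w}\lesssim b^2$.*

*Proof.* (a) Put $x=\bar h+(1+|y|)^2/q$. The event $\xi\in[x,2x]$ contains an interval of $t$ of length at least $\log(3/2)$, on which $e^{-|t|}\gtrsim1/x$. On this event $\phi_{1+q\xi}(y)\gtrsim(qx)^{-1/2}$. Multiply the two bounds.

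(b) The inequality is Cauchy–Schwarz. Its hypothesis follows from (a), since $q\ge q_0\sim\chi_k^2/k$, and both variables have bounded positive and negative moments of any fixed order for large $k$.

(c) Here $q=q_0+b^2a^2$. Direct differentiation gives $|\partial_v\phi_v|_{\sf w}\lesssim v^{-1/2}$ for $v\ge1$. Hence $|f_S-f_{S_0}|_{\sf w}\lesssim b^2a^2q_0^{-1/2}\,\mathbb E\sqrt\xi$. Take the $L^4$ norm in $A$. ∎

## Appendix C Finding a pilot for a majority component

**Proposition 4.** *Suppose that parts 1 and 2 of Assumption 1 hold, $p>1/2$, and $\|M^\star\|_{\rm F}\le\mathsf B$ for a known constant $\mathsf B$. Then a pilot can be found with high probability, in polynomial time, from $C(\mathsf B)\,d$ samples.*

*Proof.* For small $\tau>0$, the function

$$\Phi(X)=\mathbb E_\mu\big[(\tau^2+\|M-X\|_{\rm F}^2)^{1/2}-\|M\|_{\rm F}\big]$$

is convex and $1$-Lipschitz, with $1/\tau$-Lipschitz gradient. By the triangle inequality,

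$$\Phi(X)-\Phi(M^\star)\ge(2p-1)\|X-M^\star\|_{\rm F}-\tau.\tag{14}$$

For $\chi_\lambda(x)=\sqrt{\pi/2}\,\operatorname{sign}(x)e^{-\lambda x^2/2}$, Gaussian integration gives

$$\mathbb E[\chi_\lambda(y-\langle A,X\rangle)A\mid M]=\frac{M-X}{\sqrt{v_M}}\cdot\frac1{1+\lambda v_M}.$$

The closed span of the functions $(1+\lambda v)^{-1}$, $\lambda\ge0$, is an algebra by partial fractions. It equals $C[1,\infty]$ by the Stone–Weierstrass theorem. Approximating $\sqrt{v/(v-1+\tau^2)}$ within $\tau$ yields a fixed bounded score $\chi$ such that, for every $X$,

$$\big\|\mathbb E[\chi(y-\langle A,X\rangle)A]+\nabla\Phi(X)\big\|_{\rm F}\le\tau.$$

A fresh batch of $C(\tau)d$ samples estimates this expectation within $\tau/(2\sqrt r)$ in spectral norm, by the net argument of Appendix A.1.

Run the Frank–Wolfe method [Jag13] with these gradient estimates and step size $\tau^2$, starting at $0$, on the set $\{\|X\|_{\rm F}\le\mathsf B,\ \|X\|_*\le\mathsf B\sqrt r\}$. This set contains $M^\star$. The gradient error changes each linear subproblem's optimality gap by at most $3\mathsf B\tau$. By smoothness, the suboptimality $s$ of $\Phi$ obeys

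$$s^+\le(1-\tau^2)s+(3\mathsf B+2\mathsf B^2)\tau^3.$$

Initially $s\le\mathsf B$, so after $\lceil\tau^{-2}\log(1/\tau)\rceil$ steps $s\le(4\mathsf B+2\mathsf B^2)\tau$. For a sufficiently small constant $\tau$, (14) gives $\|X-M^\star\|_{\rm F}\le\eta_0$. ∎
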